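# A $d^{3/2}$ Law for Disagreement-Based Active Learning and Selective Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the cost of disagreement-based learning grows with the number $d$ of parameters. For linear classifiers in an arbitrary feature space, under a density condition on the target's score alone, the version space compression set has expected size $O(d^{3/2})$ at every sample size. For every regular smooth model, the label complexity of CAL is $(\kappa+o(1))\ln(1/\epsilon)$, where $\kappa$ is an explicit geometric constant and $\kappa=O(d^{3/2})$. The previous general bound was of order $d^2$. The exponent $3/2$ is optimal, for CAL and for every predictor that abstains rather than errs. We find the minimax abstention rate for $d$-dimensional families of decision boundaries, up to constants without noise and up to logarithms under Massart and Tsybakov-type noise. In each regime it is $\sqrt d$ times the rate of ordinary learning.

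## 1. Introduction

A disagreement-based active learner reads a stream of unlabeled examples and pays for a label only when the labels it already holds leave that one undetermined. The prototype is the CAL algorithm of Cohn, Atlas and Ladner (1994). The same principle underlies perfect selective classification, where a predictor may abstain but may not err (Rivest and Sloan, 1988; El-Yaniv and Wiener, 2010). In both settings the cost is the probability of the region on which the consistent classifiers disagree. For well-behaved parametric models this probability decays like $1/m$ in the sample size, so CAL reaches error $\epsilon$ with order $\ln(1/\epsilon)$ labels. The value of this saving depends on how the leading factor grows with the number $d$ of parameters.

The existing general answers use the disagreement coefficient $\theta$ of Hanneke (2007). For smooth problems, Friedman (2009) bounded its limiting value by $O(d^{3/2})$, and Mahalanabis (2011) improved this to the optimal $O(d)$. Label complexity bounds multiply $\theta$ by the VC dimension, so this route ends at order $d^2$. Wiener, Hanneke and El-Yaniv (2015) showed that the multiplication can be wasteful. They proved that the version space compression set size $\hat n$ characterizes CAL up to logarithmic factors, which Hanneke (2016) later reduced. They bounded $\hat n$ in particular examples, such as by $c_{k}(\log m)^{k-1}$ for linear separators under a Gaussian in $\mathbb R^k$. Their analysis left open how large $\hat n$ is for general $d$-parameter models, and whether CAL ever needs order $d^2$ labels per halving of the error.

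We show that the worst case is $d^{3/2}$. Theorem 4 gives $\mathbb E\hat n=O(d^{3/2})$ at every sample size for classifiers linear in their parameters. It places no condition on the distribution of the $d$ features that complement the target's score. Theorem 8 treats nonlinear smooth models and gives the label complexity of CAL with its exact leading constant.

We apply these results to the two examples of Wiener et al. For linear separators, the constant is $O(k^{3/2})$ under every Gaussian mixture and $\Theta(k^{3/2})$ under every log-concave density. For axis-aligned rectangles it is exactly $4k$, with no product assumption.

With label noise, earlier bounds for disagreement-based learning and selective classification pass through $\theta$ again (Wiener et al., 2015; Gelbhart and El-Yaniv, 2019). The sets of low empirical error used there are in fact too large (Appendix A). In Section 6 we construct a different set and prove a matching lower bound for all algorithms. If the label bias at distance $s$ from the boundary is at least $\gamma s^a$, the minimax abstention rate is, up to logarithmic factors,
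$$
\min\Big\{1,\ \sqrt d\,\Big(\frac{d}{\gamma^2m}\Big)^{1/(2a+1)}\Big\}.
$$
The factor after $\sqrt d$ is the usual rate at which a learner that never abstains approaches the target (Massart and Nédélec, 2006). The disagreement coefficient gives $d$ in place of $\sqrt d$. Our lower bounds concern certain inference. Active learners that tolerate some wrongly inferred labels can use fewer queries (Balcan and Long, 2013).

The rotation-invariant case has been studied in stochastic geometry. Ikeda and Amari (1996) analyzed the perceptron's version space as a random polytope. Kabluchko, Marynych, Temesvari and Thäle (2019) found the Poisson limit for uniform points on a half-sphere. Kabluchko (2023) showed that the limiting polytope has asymptotically $\sqrt{2\pi/3}\,d^{3/2}$ facets on average. These computations rely on symmetry. We replace symmetry by a change of coordinates in the spirit of Lewis (1978), followed by a one-sided form of the randomized Kaczmarz method of Strohmer and Vershynin (2009).

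## 2. Preliminary Definitions

Let $\mathcal F$ be a class of classifiers $h:\mathcal X\to\{-1,+1\}$. Let $S_m=((x_i,y_i))_{i\le m}$ consist of independent copies of a pair $(X,Y)$, and put $\mathrm{er}(h)=\mathbb P(h(X)\ne Y)$. Until Section 6 we assume $Y=f^*(X)$ for a target $f^*\in\mathcal F$. We set $\mathrm{sign}(0)=+1$ and make the customary measurability assumptions. The letters $C$ and $c$ denote positive universal constants whose values may change.

For $\mathcal H\subseteq\mathcal F$, let $\mathrm{DIS}(\mathcal H)$ be the set of points on which two members of $\mathcal H$ differ, and let $\Delta\mathcal H=\mathbb P(X\in \mathrm{DIS}(\mathcal H))$. The version space $\mathrm{VS}_S$ consists of the members of $\mathcal F$ that are correct on $S$. Write $\Delta_m=\Delta \mathrm{VS}_{S_m}$.

**Definition 1 (Version Space Compression Set Size).** A *compression set* of $S$ is a subset of $S$ with the same version space. The least size of a compression set is $\hat n(S)$.

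CAL requests $y_t$ exactly when $x_t\in \mathrm{DIS}(\mathrm{VS}_{S_{t-1}})$. Let $N(m)$ count its requests among the first $m$ points. Its label complexity $\Lambda(\epsilon,\delta)$ is the least budget of requests after which, with probability at least $1-\delta$, every member of the version space has error at most $\epsilon$.

An example whose label is not determined by the others lies in every compression set. By exchangeability,
$$
\mathbb E\Delta_m\le\frac{\mathbb E\hat n(S_{m+1})}{m+1},\qquad\text{while}\qquad \mathbb EN(m)=\sum_{t=0}^{m-1}\mathbb E\Delta_t. \tag{1}
$$

The disagreement coefficient is $\theta=\max\{1,\ \sup_{r>0}\Delta\{h:\mathrm{er}(h)\le r\}/r\}$. We use it only through the following bound, in the form quoted by Wiener et al. (2015, Appendix A).

**Lemma 2 (Giné and Koltchinskii, 2006).** If $\mathcal F$ has finite VC dimension $\mathrm{vc}$, then with probability at least $1-\delta$,
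$$
e_m:=\sup_{h\in \mathrm{VS}_{S_m}}\mathrm{er}(h)\le \frac{24}{m}\Big(\mathrm{vc}\,\ln(880\,\theta)+\ln\frac{12}\delta\Big).
$$

For a closed convex set $K\ni0$, the gauge is $\|v\|_K=\inf\{s>0:v\in sK\}\in[0,\infty]$ and the support function is $s_K(u)=\sup_{v\in K}\langle u,v\rangle$. We write $\mathbb E[\,\cdot\,;A]$ for an expectation restricted to the event $A$, and $\preceq$ for the positive semidefinite order.

## 3. Relating $\hat n$ and the Dimension

Consider the signs of a linear space of functions of dimension $d+1$. Choose a basis whose first element $g$ is the score of the target, and collect the other elements in a map $u:\mathcal X\to\mathbb R^d$.

**Condition 3.** Every member of $\mathcal F$ has the form $x\mapsto\mathrm{sign}(w_0g(x)+\langle w,u(x)\rangle)$, and $f^*=\mathrm{sign}\,g$. There are a positive function $\sigma$ and constants $0<\lambda\le1\le\beta$ such that, given $u(X)$, the variable $g(X)/\sigma(u(X))$ has a density that is at most $\beta/2$ everywhere and at least $\lambda/2$ on $[-1,1]$.

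The distribution of $u(X)$ is arbitrary. It may be discrete or degenerate, and it need have no moments. Some condition is necessary: for points uniform on a circle in the plane, with a line missing the circle as target, $\hat n(S_m)=m$.

**Theorem 4.** Under Condition 3, for every $m\ge1$,
$$
\mathbb E\hat n(S_m)\le C\frac\beta\lambda d^{3/2},\qquad
\mathbb E\Delta_m\le C\frac\beta\lambda\frac{d^{3/2}}{m+1},\qquad
\mathbb EN(m)\le C\frac\beta\lambda d^{3/2}\ln(em).
$$

Markov's inequality and the VC bound for passive learning then give $\Lambda(\epsilon,1/20)\le C(\beta/\lambda)d^{3/2}\ln(2d/\epsilon)$.

The idea of the proof is as follows. In suitable coordinates, the examples nearest the boundary have isotropic directions. Any unit vector is then essentially a nonnegative combination of $O(d)$ of these directions, with total weight $O(\sqrt d)$. Examples more than about $\sqrt d$ times farther from the boundary are therefore redundant, which leaves about $d\cdot\sqrt d$.

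We need two lemmas. The first supplies the coordinates. It is a truncated form of the position of Lewis (1978), related to the scatter estimators of Maronna (1976). The iteration resembles that of Cohen and Peng (2015).

**Lemma 5.** Let $U$ be a random vector in $\mathbb R^d$ and let $\alpha>0$. There is a subspace $H$ with an inner product such that, writing $|\cdot|$ for its norm and setting $|u|=\infty$ for $u\notin H$,
$$
\mathbb E\min(|U|,1)\le\alpha d,\qquad
\mathbb E\Big[\min(|U|,1)\Big\langle \frac U{|U|},v\Big\rangle^2;\ 0<|U|<\infty\Big]=\alpha|v|^2\quad\text{for all }v\in H.
$$

**Proof.** We may assume that the support of $U$ spans $\mathbb R^d$. For $M\succeq0$ let $|u|_M=\inf\{s>0:uu^\top\preceq s^2M\}$. With $q(s)=\min(1/s,1/s^2)$ and $q(\infty)=0$, define
$$
\Psi(M)=\alpha^{-1}\,\mathbb E\big[q(|U|_M)\,UU^\top;\ U\neq0\big].
$$
The map $\Psi$ is monotone because $q$ is decreasing. The integrand is at most $\min(|U|_M,1)M$, so $\Psi(M_0)\preceq M_0$ when $M_0$ is a large multiple of the identity. Hence the matrices $M_{j+1}=\Psi(M_j)$ decrease to a limit $M$. Each $M_j$ is invertible by induction, and
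$$
\mathbb E\min(|U|_{M_j},1)=\alpha\,\mathrm{tr}(M_j^{-1}M_{j+1})\le\alpha d.
$$
For every $u$ we have $|u|_{M_j}\uparrow|u|_M$. Dominated convergence gives $\mathbb E\min(|U|_M,1)\le\alpha d$ and $M=\Psi(M)$.

Let $H$ be the range of $M$, with inner product $u^\top M^{+}v$, where $M^+$ is the pseudoinverse. Its norm is $|\cdot|_M$. Evaluating the quadratic forms of $M$ and $\Psi(M)$ at $M^+v$ gives the second claim. ∎

**Lemma 6.** There is a universal constant $C_0$ with the following property. Let $U$ be any random vector in $\mathbb R^d$, and let $T$ be independent of $U$ and uniform on $[-1,1]$. Let $Z,Z_1,Z_2,\dots$ be independent copies of $U/T$, and let $K=\mathrm{conv}\{0,Z_1,\dots,Z_m\}$. Then for all $m\geq0$,
$$
\mathbb P(Z\notin K)\le \frac{C_0\,d^{3/2}}{m+1}.
$$

**Proof.** Assume $m\ge1$. Moving the sign of $T$ to $U$, we may take $U$ symmetric and $T$ uniform on $(0,1)$. Then
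$$
D:=\mathbb P(Z\notin K\mid K)=\mathbb E[\min(1,\|U\|_K)\mid K].
$$
For each integer $L\ge1$ we construct an event $G_L$ such that
$$
\begin{aligned}
\mathbb P(G_L^c)&\le 8d^2e^{-L/4},\\
(m+1)\,\mathbb E[D;G_L]&\le 8d^{3/2}+Ld+2L^{3/2}d^2e^{-L/8},\\
(m+1)\,\mathbb E[D^2;G_L]^{1/2}&\le 3L^{3/2}d^2.
\end{aligned}\tag{2}
$$
Apply Lemma 5 with $\alpha=L/(m+1)$, and let $r=\dim H$. If $r=0$, then $D\le\mathbb P(U\ne0)\le\alpha d$, and the sure event serves as $G_L$. Otherwise define
$$
\nu(A)=\frac1{\alpha r}\,\mathbb E\big[\min(|U|,1);\ 0<|U|<\infty,\ U/|U|\in A\big].
$$
This is an even probability measure on the unit sphere of $H$, with $\int\langle\xi,v\rangle^2\nu(d\xi)=|v|^2/r$. Separating the event $|U|>1$ gives
$$
(m+1)D\le Ld+Lr\int\|v\|_K\,\nu(dv). \tag{3}
$$

*The long points.* Call $Z_i=U_i/T_i$ long if $0<|U_i|<\infty$ and $T_i<\min(|U_i|,1)$. The number $n$ of long points is binomial with parameters $m$ and $\alpha r$. Thus
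$$
\mathbb En\le Lr,\qquad \mathbb E\frac1{n+1}\le\frac1{Lr},\qquad \mathbb E\Big(1-\frac1{2r}\Big)^n=\Big(1-\frac\alpha2\Big)^m\le e^{-L/4}.
$$
For a long point put $\xi_i=U_i/|U_i|$ and $\tau_i=T_i/\min(|U_i|,1)$. Then $\|\xi_i\|_K\le\tau_i$. Given that the point is long, $\xi_i$ has law $\nu$ and $\tau_i$ is an independent uniform variable on $(0,1)$. Number the long points so that $\tau_1<\dots<\tau_n$. Given $n$, the $\xi_i$ are independent with law $\nu$ and independent of the $\tau_i$, and $\mathbb E[\tau_i\mid n]=i/(n+1)$.

*Representing a unit vector.* For a fixed unit vector $v\in H$, set $v_0=v$ and
$$
a_i=\max\{0,\langle v_{i-1},\xi_i\rangle\},\qquad v_i=v_{i-1}-a_i\xi_i\qquad(1\le i\le n).
$$
Then $|v_i|^2=|v_{i-1}|^2-a_i^2$, so $\sum a_i^2\le1$. Since $a_i\ge0$,
$$
\|v-v_n\|_K\le\sum_{i\le n}a_i\tau_i\le\sqrt n. \tag{4}
$$
Because $\nu$ is even, given $n$ and the earlier steps, $a_i^2$ has mean $|v_{i-1}|^2/(2r)$ and $a_i$ has mean at most $|v_{i-1}|/(2\sqrt r)$. Hence $\mathbb E[|v_i|^2\mid n]=(1-1/(2r))^i$. It follows that $\mathbb E|v_n|^2\le e^{-L/4}$ and
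$$
\mathbb E\sum_{i\le n}a_i\tau_i\le \mathbb E\Big[\frac1{n+1}\Big]\frac1{2\sqrt r}\sum_{i\ge1}i\Big(1-\frac1{4r}\Big)^{i-1}\le\frac{8\sqrt r}{L}. \tag{5}
$$

*Removing the residual.* Fix an orthonormal basis of $H$, and let $\|\cdot\|_1$ be the corresponding $\ell_1$ norm. Let $G_L$ be the event that $|v_n|\le1/(2\sqrt r)$ for each of the $2r$ signed basis vectors $v$. Markov's inequality gives the first line of (2).

On $G_L$, expand any $y\in H$ in the basis and apply (4) to each term. This gives $y=y'+y''$ with $\|y'\|_K\le\sqrt n\|y\|_1$ and $\|y''\|_1\le\|y\|_1/2$. Repeating with $y''$, and using that $K$ is closed, we obtain
$$
\|y\|_K\le2\sqrt{rn}\,|y|\qquad\text{for all }y\in H. \tag{6}
$$
Substituting (6) in (3) gives the third line of (2). For a fixed unit vector $v$, apply (6) only to the residual $v_n$. With (4), (5) and the Cauchy–Schwarz inequality,
$$
\mathbb E[\|v\|_K;G_L]\le \frac{8\sqrt r}L+2\sqrt r\,\sqrt{Lr}\,e^{-L/8}.
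$$
Together with (3), this gives the second line of (2).

*Conclusion.* Let $L_0=\lceil48\ln(2d)\rceil$. Almost surely some $G_L$ with $L\ge L_0$ occurs. Considering the first one,
$$
\mathbb ED\le\mathbb E[D;G_{L_0}]+\sum_{L>L_0}\mathbb E[D^2;G_L]^{1/2}\,\mathbb P(G_{L-1}^c)^{1/2}.
$$
Since $\sum_{L\ge L_0}L^{3/2}e^{-L/8}\le Ce^{-L_0/16}\le Cd^{-3}$, the bounds (2) yield $(m+1)\mathbb ED\le8d^{3/2}+L_0d+C$. ∎

**Proof of Theorem 4.** Put $U=u(X)/\sigma(u(X))$ and $G=g(X)/\sigma(u(X))$. For the $i$th example let $Z_i=U_i/G_i$. The classifier with parameters $(w_0,w)$ is correct on $x_i$ if $w_0+\langle w,Z_i\rangle$ is positive, is wrong if it is negative, and predicts $+1$ if it is zero.

Call example $i$ *inner* if both $2Z_i$ and $-2Z_i$ lie in $\mathrm{conv}(\{0\}\cup\{Z_j:j\ne i\})$. Keep all examples that are not inner. If there are inner examples, keep one of them, with label $-1$ if possible.

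We claim that the kept examples form a compression set. Suppose $(w_0,w)$ is correct on them. A nonzero extreme point of $\mathrm{conv}\{0,Z_1,\dots,Z_m\}$ cannot be inner, so $\langle w,\cdot\rangle\ge-\max(w_0,0)$ on this hull. Hence every inner example satisfies $|\langle w,Z_i\rangle|\le\max(w_0,0)/2$. There are three cases.

- If $w_0>0$, the classifier is correct on all inner examples.
- If $w_0<0$, it is wrong on all of them. Since one would have been kept, there are none.
- If $w_0=0$, it predicts $+1$ on all of them. The kept one then has label $+1$, so all of them do.

This proves the claim. It remains to bound the probability that example $m$ is not inner.

By Condition 3, the law of $(U,G)$ is a mixture giving weight $\lambda$ to the law of $(U,T)$, with $T$ as in Lemma 6. Among the first $m-1$ examples, a $\mathrm{Binomial}(m-1,\lambda)$ number $n$ come from this component. Let $K$ be the convex hull of their vectors $Z_i$ and the origin. Example $m$ is inner unless $|G_m|<2\max(\|U_m\|_K,\|-U_m\|_K)$. Given $K$ and $U_m$, this has probability at most
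$$
2\beta\big(\min(1,\|U_m\|_K)+\min(1,\|-U_m\|_K)\big)=4\beta\,\mathbb P(U_m/T\notin K\mid K,U_m).
$$
Lemma 6 and $\mathbb E[1/(n+1)]\le1/(\lambda m)$ give $\mathbb E\hat n(S_m)\le1+4C_0(\beta/\lambda)d^{3/2}$. The other two bounds follow from (1). ∎

## 4. Exact Analysis of CAL

We now let the classifiers depend nonlinearly on their parameters. The next condition says that the model is identifiable, that it is linear to first order near the target, and that the data are equally dense on the two sides of the boundary. From here on, $|\cdot|$ is the Euclidean norm.

**Condition 7 (Regular Model).** The class $\mathcal F$ has finite VC dimension. It contains classifiers $h_w$, for $w$ in a neighborhood of $0\in\mathbb R^d$, with $h_0=f^*$. There is a map $z:\mathcal X\to\mathbb R^d$ such that, with $Z=z(X)$:

(a) For every $r>0$, each $h\in\mathcal F$ of sufficiently small error equals some $h_w$ with $|w|\le r$.

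(b) For every $\eta\in(0,1)$ there are sets $A_r$, with $\mathbb P(X\in A_r)=o(r)$ as $r\to0$, such that for $x\notin A_r$ and $|w|\le r$,
$$
\langle w,z(x)\rangle\le1-\eta\ \Rightarrow\ h_w(x)=f^*(x),\qquad \langle w,z(x)\rangle\ge1+\eta\ \Rightarrow\ h_w(x)\neq f^*(x).
$$

(c) As $s\to\infty$, the measures $s\,\mathbb P(|Z|>s,\ Z/|Z|\in\cdot\,)$ converge weakly to a finite even measure $\mu$ on the unit sphere, whose support spans $\mathbb R^d$.

Let $\{(\xi_i,t_i)\}$ be a Poisson process with intensity $\mu(d\xi)\,dt$, where $t>0$, and let
$$
Q=\{v:\langle v,\xi_i\rangle\le t_i\text{ for all }i\}.
$$
This is the zero cell of a stationary Poisson hyperplane tessellation, and it is almost surely a bounded polytope (Schneider and Weil, 2008, Chapter 10). Let $\kappa$ be its expected number of facets. A constraint defines a facet exactly when it cuts the polytope formed by the others. The Mecke formula therefore gives
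$$
\kappa=\mathbb E\Phi(Q),\qquad\text{where }\Phi(K)=\int s_K\,d\mu. \tag{7}
$$

**Theorem 8.** Under Condition 7, $m\,\mathbb E\Delta_m\to\kappa$ and $N(m)/\ln m\to\kappa$ in probability. For every $\delta\in(0,1)$,
$$
\lim_{\epsilon\to0}\frac{\Lambda(\epsilon,\delta)}{\ln(1/\epsilon)}=\kappa,\qquad\text{and}\qquad d+1\le\kappa\le C_0\,d^{3/2}.
$$

The upper bound does not depend on the density, the curvature of the boundary, or the VC dimension.

**Proof.** Partition the sphere into finitely many small $\mu$-continuity sets. Then (c) gives
$$
s\,\mathbb P(\varphi(Z)>s)\to\int\varphi\,d\mu, \tag{8}
$$
uniformly over nonnegative, positively homogeneous $\varphi$ with a given Lipschitz constant.

*Localization.* By (b) and (8), there is $c_1>0$ with $\mathrm{er}(h_w)\ge c_1|w|$ for small $w$, and $\Delta\{h_w:|w|\le r\}=O(r)$. By (a), every classifier of small error $\epsilon$ is therefore some $h_w$ with $|w|\le\epsilon/c_1$. So $\theta<\infty$. By Lemma 2, the variables $me_m$ have uniformly exponential tails. Since $\Delta_m\le\theta e_m$,
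$$
\sup_m\mathbb E\big[(m+1)^2\Delta_m^2\big]<\infty. \tag{9}
$$

*The limit of $m\Delta_m$.* Fix $R>0$ and $\eta\in(0,1)$. Let $B_R$ be the ball of radius $R$ about the origin, and put
$$
Q_m=\{v\in B_R:\langle v,z(x_i)\rangle\le m\text{ for all }i\le m\}.
$$
Consider the event that $e_m\le c_1R/m$ and no sample point lies in $A_{R/m}$. Its probability tends to one as $m\to\infty$ and then $R\to\infty$.

For large $m$, on this event, the version space contains $h_{v/m}$ for all $v\in(1-\eta)Q_m$. Also, each of its members is $h_{v/m}$ for some $v\in B_R\cap(1+\eta)Q_m$. Apply (b) to a new point, and (8) to the support function of $Q_m$. This gives
$$
\frac{1-\eta}{1+\eta}\Phi(Q_m)-o(1)\le m\Delta_m\le\frac{1+\eta}{1-\eta}\Phi(Q_m)+o(1),
$$
with deterministic error terms.

The set $Q_m$ depends only on the pairs $(z(x_i)/|z(x_i)|,\ m/|z(x_i)|)$ whose second entry is at most $R$. By (c), these converge in distribution to the Poisson process restricted to $t\le R$. The resulting set depends continuously on a finite configuration with positive $t_i$. Hence $\Phi(Q_m)$ converges in distribution to $\Phi(Q\cap B_R)$.

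Letting $\eta\to0$ and $R\to\infty$ shows that $m\Delta_m$ converges in distribution to $\Phi(Q)$. By (9) and (7), $m\,\mathbb E\Delta_m\to\kappa$. By (1), $\mathbb EN(m)\sim\kappa\ln m$.

*Concentration.* Fix $\eta\in(0,1/2)$. Let $J_t$ indicate that $x_t$ lies in the disagreement region of the version space of the examples with indices in $(\eta t,t)$. Then $N(m)\le\sum_{t\le m}J_t$, and $\mathbb EJ_t\sim\kappa/((1-\eta)t)$.

If $s\le\eta t$, then $J_s$ and $J_t$ are independent. If $\eta t<s<t$, omitting example $s$ can only increase $J_t$. After this omission the two indicators are conditionally independent, given all examples other than $s$ and $t$. So (9) and the Cauchy–Schwarz inequality give $\mathbb E[J_sJ_t]=O(1/(st))$.

Thus $\sum_{t\le m}J_t$ has variance $O(\ln m)$, and $\sum_{t\le m}J_t/\ln m\to\kappa/(1-\eta)$ in $L^2$. As $\eta$ is arbitrary, the positive part of $N(m)/\ln m-\kappa$ tends to zero in mean. The expectation of this difference also tends to zero, so it converges to zero in $L^1$.

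*Label complexity.* At time $\lceil\epsilon^{-1}\ln(1/\epsilon)\rceil$ we have $e_m\le\epsilon$ with probability tending to one. A fixed $h_w$ with $|w|=2\epsilon/c_1$ has error greater than $\epsilon$ and of order $\epsilon$. It is still in the version space at time $\lfloor\epsilon^{-1}/\ln(1/\epsilon)\rfloor$ with probability tending to one. At both times $N(m)/\ln(1/\epsilon)\to\kappa$ in probability, which gives the limit for $\Lambda$.

*Bounds on $\kappa$.* A bounded polytope with interior has at least $d+1$ facets. For the upper bound, note that rescaling $\mu$ only dilates $Q$, so we may take $\mu$ to be a probability measure. Apply Lemma 6 with $U\sim\mu$. Then $U/T$ satisfies (c) with limit $\mu$. Form $Q_m$ from the points of that lemma. For unit vectors $u$ and $m\ge R$ we have $s_{Q_m}(u)\le m\min(1,\|u\|_K)$. Hence $\mathbb E\Phi(Q_m)\le m\,\mathbb P(Z\notin K)\le C_0d^{3/2}$. Let $m\to\infty$ and then $R\to\infty$. ∎

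Smooth problems of the kind considered by Friedman (2009) satisfy (b) and (c).

**Proposition 9.** Let $X$ have a bounded density $p$ with compact support in $\mathbb R^k$. Let $h_w=\mathrm{sign}\,g(w,\cdot)$ with $g$ continuously differentiable. Put $g_0=g(0,\cdot)$ and $u=\nabla_wg(0,\cdot)$, and let $\Gamma$ be the zero set of $g_0$ in the support of $p$. Suppose that $\nabla g_0\ne0$ on $\Gamma$, that $p$ is continuous at almost every point of $\Gamma$, and that no $w\ne0$ has $p\,\langle w,u\rangle=0$ almost everywhere on $\Gamma$. Then (b) and (c) hold with $z=-u/g_0$.

**Proof.** Near $\Gamma$, use $g_0$ as one of the local coordinates. In particular, $g_0(X)$ has a bounded density near zero. On the support, $|g(w,x)-g_0(x)-\langle w,u(x)\rangle|\le\omega(r)$ for $|w|\le r$, where $\omega(r)=o(r)$. So (b) holds when $A_r$ consists of the points with $|g_0|\le2\omega(r)/\eta$ and the points outside the support.

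The event $|Z|>s$ is the event $|g_0|<|u|/s$. Rescale the coordinate $g_0$ by $s$ and apply dominated convergence. This gives (c), with
$$
\int\varphi\,d\mu=\int_\Gamma\Big[\varphi\Big(\frac u{|u|}\Big)+\varphi\Big(-\frac u{|u|}\Big)\Big]\frac{|u|\,p}{|\nabla g_0|}, \tag{10}
$$
where the integral is with respect to surface measure. The last hypothesis says that the support of $\mu$ spans $\mathbb R^d$. ∎

## 5. Applications

### 5.1 Linear Separators under Gaussian Mixtures and Log-concave Densities

Let $\mathcal F$ be the class of linear separators in $\mathbb R^k$, with an offset.

**Corollary 10.** Let $X$ follow a finite mixture of Gaussians with arbitrary nonsingular covariances. Let $p_j>0$ be the probability of the rarer label under the $j$th component. Then $\mathbb E\hat n(S_m)\le Ck^{3/2}\sum_j1/p_j$ for every $m$.

**Proof.** The union of compression sets for the subsamples from the components is a compression set. So it suffices to treat one standard Gaussian, with target $\mathrm{sign}(x_k-b)$. Take $g=x_k-b$, $u=(1,x_1,\dots,x_{k-1})$ and $\sigma=1/(1+|b|)$. With $\phi$ the standard normal density, $g/\sigma$ has density $\sigma\phi(b+\sigma t)\le1/2$. On $[-1,1]$ this density is at least $c\,\phi(b)/(1+|b|)$, which is at least a constant times the probability of the rarer label. Apply Theorem 4. ∎

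This bound is polynomial in $k$ and free of $m$. Unlike the $(\log m)^{k-1}$ bound, it depends on the balance of the labels. That dependence disappears in the limit.

**Theorem 11.** Let the density $p$ of $X$ be a finite Gaussian mixture or log-concave, and let the target hyperplane meet the interior of its support. Then $\Lambda(\epsilon,\delta)\sim\kappa\ln(1/\epsilon)$ with $\kappa\le C_0k^{3/2}$. If $p$ is log-concave, then also $\kappa\ge c\,k^{3/2}$.

**Proof.** Choose coordinates $x=(x',x_k)$ with $f^*=\mathrm{sign}(x_k)$. Let $u=(1,x')$, $h_w=\mathrm{sign}(x_k-\langle w,u\rangle)$ and $z=u/x_k$. Part (a) holds because $p$ is bounded below on a ball centered on the hyperplane. Part (b) holds with $A_r$ equal to the hyperplane. The density decays exponentially and is continuous at almost every point of the hyperplane, so dominated convergence gives (c), with $\mu$ as in (10). Theorem 8 therefore applies with $d=k$.

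For the lower bound we may assume $n=k-1\ge1$. Let $X',X_1',X_2',\dots$ be independent, with the log-concave density proportional to $p(\cdot,0)$. Up to a dilation, $Q$ is defined by the constraints $\pm\langle w,(1,X_i')\rangle\le t_i$. Here the signs are independent and uniform, and the $t_i$ form a Poisson process of unit rate.

An affine map of the $X_i'$ changes $Q$ by a linear map, so we may take $X'$ centered with identity covariance. By the slicing theorem of Klartag and Lehec (2025), its density is then at most $C^n$. Let
$$
D=\{v\in\mathbb R^n:|\langle v,X_i'\rangle|\le t_i\text{ for all }i\}.
$$
Since $\{0\}\times D\subseteq Q$, the Mecke formula gives $\kappa\ge\mathbb Es_D(X')$.

Let $\gamma_n$ be the Gaussian measure $N(0,nI)$, and let $\psi(s)$ be the standard normal probability of $[-s,s]$. By Šidák's inequality (1967), the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Therefore
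$$
\mathbb E[-\ln\gamma_n(D)]\le\mathbb E\sum_i-\ln\psi\Big(\frac{t_i}{\sqrt n\,|X_i'|}\Big)=\sqrt n\;\mathbb E|X'|\int_0^\infty-\ln\psi(s)\,ds\le Cn.
$$
So with probability at least $1/2$, $\mathrm{vol}(D)\ge(2\pi n)^{n/2}\gamma_n(D)\ge(c\sqrt n)^n$.

The Blaschke–Santaló inequality gives $\mathrm{vol}(D)\,\mathrm{vol}(D^\circ)\le(C/n)^n$ for the polar body $D^\circ=\{s_D\le1\}$. On the event above, it follows that
$$
\mathbb P(s_D(X')\le s\mid D)\le(Cs\,n^{-3/2})^n.
$$
This is at most $1/2$ for $s=c\,n^{3/2}$, so $\kappa\ge s/4$. ∎

### 5.2 Axis-aligned Rectangles under General Densities

**Corollary 12.** Let $\mathcal F$ be the class of axis-aligned rectangles in $\mathbb R^k$. Suppose the target has nonempty interior, and $X$ has a continuous positive density on a neighborhood of it. Then $\Lambda(\epsilon,\delta)\sim4k\ln(1/\epsilon)$ for every $\delta\in(0,1)$.

**Proof.** Let $w\in\mathbb R^{2k}$ list the outward displacements of the faces. Positivity of the density gives (a). Suppose the boundary point nearest to $x$ lies in the relative interior of face $j$, and $x$ is at signed distance $t\neq0$ from it, with $t>0$ outside. Then let $z(x)$ be the $j$th coordinate vector divided by $t$. Otherwise let $z(x)=0$.

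Part (b) holds when $A_r$ is the boundary together with an $O(r)$-neighborhood of the faces of codimension two. This set has probability $O(r^2)$. Part (c) holds with $\mu$ supported on the signed coordinate vectors. Hence $Q$ is a box in $\mathbb R^{2k}$, which has $4k$ facets. ∎

## 6. Minimax Abstention Rates with and without Noise

A selective classifier is a map $\mathcal X\to\{-1,+1,\text{abstain}\}$. Call it *correct* if it equals $f^*$ wherever it does not abstain. Any set $V$ of classifiers containing $f^*$ yields a correct selective classifier with abstention probability $\Delta V$. We work in the boundary fragment model, as used by Castro and Nowak (2008), with boundaries drawn from an arbitrary $d$-dimensional space of functions.

**Condition 13.** Points are pairs $x=(u,t)$, with $u$ in a bounded set $\mathcal U\subseteq\mathbb R^d$ and $t\in[0,1]$. The classifiers are $h_w(u,t)=\mathrm{sign}(t-\langle w,u\rangle)$ for $w\in W$, where $\langle w,u\rangle\in[0,1]$ on $W\times\mathcal U$. Given $u$, the density of $t$ lies between $\lambda>0$ and $\beta$ on $[0,1]$. For some $w^*\in W$, $\gamma\in(0,1]$ and $a\ge0$, the classifier $f^*=h_{w^*}$ satisfies
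$$
\mathbb E[Yf^*(X)\mid X=(u,t)]\ge\gamma\,|t-\langle w^*,u\rangle|^a.
$$

The case $a=0$ is Massart noise, and $a=0$ with $\gamma=1$ is the realizable case. The law of $u$ is arbitrary. We assume that its support spans $\mathbb R^d$, since otherwise $d$ can be reduced. We identify $w$ with $h_w$.

**Corollary 14.** In the realizable case of Condition 13, $\mathbb E\Delta_m\le C(\beta/\lambda)d^{3/2}/m$ for every target.

**Proof.** Modify the distribution by replacing $t$, with probability $1/2$, by a uniform point of $[-1,0)\cup(1,2]$. All classifiers agree on these new points. Condition 3 now holds with $g=t-\langle w^*,u\rangle$, $\sigma=1$, and constants $\lambda/2$ and $\beta$. A modified sample of size $m$ contains at most $m$ original examples, and the probability of each disagreement region is halved. So $\mathbb E\Delta_m$ is at most twice the bound of Theorem 4. ∎

### 6.1 Upper bound under Massart and Tsybakov-type noise

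**Theorem 15.** Assume Condition 13. For $m\ge2$ and $\delta\in(0,1)$, let
$$
\varepsilon=\Big(\frac{2^{10}\,d\ln(9d)\ln(m/\delta)}{\lambda\gamma^2m}\Big)^{1/(2a+1)}.
$$
Given the law of $u$ and the values $\lambda,\gamma,a,\delta$, one can form a set $V\subseteq W$ from $S_m$ such that, with probability at least $1-\delta$,
$$
w^*\in V\qquad\text{and}\qquad\Delta V\le192\,\beta\sqrt d\;\varepsilon.
$$
The construction uses only the labels of points in $\mathrm{DIS}(W)$.

The set is defined by pairwise tests, following Birgé (1983). Each test concentrates on points that lie between the two boundaries and well away from both. It can then be analyzed by the Gaussian smoothing used in PAC-Bayesian margin bounds (Langford and Shawe-Taylor, 2002). The main point is that, in suitable coordinates, every distant pair admits a margin at which the test is reliable. We make no claim of computational efficiency.

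**Proof.** *Coordinates.* As in Lemma 5, the map $\Psi(M)=d\,\mathbb E[uu^\top/\max(1,|u|_M)]$ is monotone. It satisfies $\Psi(M_0)\preceq M_0$ for $M_0=d\,\mathbb E[uu^\top]$. Because $u$ is bounded and $M_0$ is invertible, it also satisfies $\Psi(sI)\succeq sI$ for small $s>0$. The iterates from $M_0$ thus decrease to an invertible fixed point.

After dual linear changes of $u$ and $w$, this fixed point is the identity. With $\ell=\max(1,|u|)$ and $\bar u=u/\ell$, we then have
$$
\mathbb E[uu^\top/\ell]=I/d,\qquad \mathbb E\ell\le1+\mathbb E[|u|^2/\ell]=2,\qquad|\bar u|\le1.
$$

*Choice of margin.* For $v\ne0$ let $H_v(s)=\mathbb E[|\langle v,u\rangle|;\ |\langle v,\bar u\rangle|\ge s]$. Then $\int_0^{|v|}H_v(s)\,ds=|v|^2/d$. The Cauchy–Schwarz inequality gives $H_v\le\sqrt{2/d}\,|v|$, so the range $s\le|v|/(3\sqrt d)$ contributes at most half of this integral. Hence some $s\in[|v|/(3\sqrt d),|v|]$ satisfies $sH_v(s)\ge|v|^2/(d\ln(9d))$. An integer power of two $b\in(s/8,s/4]$ then satisfies
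$$
\frac{|v|}{24\sqrt d}\le b\le\frac{|v|}4,\qquad H_v(4b)\ge\frac{|v|^2}{8\,b\,d\ln(9d)}. \tag{11}
$$
Let $b(v)$ be the largest power of two satisfying (11). Note that $b(v)=b(-v)$.

*The tests.* Fix distinct $w,w'\in W$, and let $b=b(w'-w)$ and $\sigma=b/\sqrt{8\ln m}$. At a point $x$, define
$$
\rho_w=\frac{t-\langle w,u\rangle}{\ell},\qquad F(s)=\mathbb P_\zeta(s+\sigma|\bar u|\zeta\ge b),
$$
with $\zeta$ standard normal. Thus $F(s)\ge1/2$ for $s\ge b$, and $F(s)\le1/m$ for $s\le b/2$. Put
$$
\omega_{w,w'}(x)=F(|\rho_w|)\,F(|\rho_{w'}|)\,\mathbf 1[h_w(x)\ne h_{w'}(x)],\qquad D(w,w')=\sum_{i\le m}\omega_{w,w'}(x_i)\,y_i\,h_w(x_i).
$$
Let $R=48\sqrt d\,\varepsilon$, and define
$$
V=\{w\in W: D(w,w')>0\text{ for all }w'\in W\text{ with }|w'-w|\ge R\}.
$$
Since $D(w,w')=-D(w',w)$, any two members of $V$ are at distance less than $R$. If $w^*\in V$, then $\mathrm{DIS}(V)\subseteq\{|t-\langle w^*,u\rangle|\le R|u|\}$, and so $\Delta V\le4\beta R$. It remains to show that $w^*\in V$ with probability at least $1-\delta$.

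*The target wins its tests.* Consider $v=w'-w^*$ with $w'\in W$ and $|v|\ge R$. By (11), $b(v)\ge2\varepsilon\ge2/m$. Also $b(v)\le1/4$, because $|\langle v,\bar u\rangle|\le1$ and $H_v(4b(v))>0$. So at most $m$ values of $b$ occur.

Fix one such value, and put $\rho=\rho_{w^*}$ and $\gamma_b=\gamma(b/2)^a\le1$. For any $\tilde v\in\mathbb R^d$ define
$$
\psi_{\tilde v}(x)=F(|\rho|)\ \mathbf 1[|\rho|\ge b/2]\ \mathbf 1\big[f^*(x)(\langle\tilde v,\bar u\rangle-\rho)\ge b\big]\in[0,1].
$$
Where $\psi_{\tilde v}>0$ we have $|t-\langle w^*,u\rangle|\ge b/2$, so $\mathbb E[Yf^*(X)\mid X]\ge\gamma_b$. Using $e^s\le1+s+s^2$ for $|s|\le1$, we get $\mathbb Ee^{A(\psi_{\tilde v})}\le1$, where
$$
A(\psi)=\frac{\gamma_b^2}4\,m\,\mathbb E\psi(X)-\frac{\gamma_b}2\sum_{i\le m}\psi(x_i)\,y_if^*(x_i).
$$
By Markov's inequality, with probability at least $1-\delta/m$ the average of $e^{A(\psi_{\tilde v})}$ over $\tilde v\sim N(0,\sigma^2I)$ is at most $m/\delta$. By a union bound, this holds for every $b$ with probability at least $1-\delta$. We work on this event.

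Let $\bar\psi_v$ be the average of $\psi_{\tilde v}$ over $\tilde v\sim N(v,\sigma^2I)$. The relative entropy between the two Gaussians is $|v|^2/(2\sigma^2)$. Since $A$ is linear, the Donsker–Varadhan inequality gives, simultaneously for all $v$,
$$
A(\bar\psi_v)\le\frac{4|v|^2\ln m}{b^2}+\ln\frac m\delta. \tag{12}
$$
Now take $v=w'-w^*$ and $b=b(v)$. Explicitly,
$$
\bar\psi_v=F(|\rho|)\,\mathbf 1[|\rho|\ge b/2]\,F(-f^*\rho_{w'}).
$$
This equals $\omega_{w^*,w'}$ where $h_{w'}\ne f^*$ and $|\rho|\ge b/2$. Elsewhere both functions lie in $[0,1/m]$.

If $|\langle v,\bar u\rangle|\ge4b$, then $\bar\psi_v\ge1/4$ for $t$ in the middle half of the interval between the two boundaries. By (11),
$$
\mathbb E\bar\psi_v(X)\ge\frac\lambda8H_v(4b)\ge\frac{|v|^2}{b^2}\cdot\frac{\lambda b}{64\,d\ln(9d)}.
$$
Since $b/2\ge\varepsilon$, it follows that $\frac{\gamma_b^2}{4}m\,\mathbb E\bar\psi_v(X)\ge8\frac{|v|^2}{b^2}\ln\frac m\delta$. Combining this with (12),
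$$
\frac{\gamma_b}2D(w^*,w')\ge4\frac{|v|^2}{b^2}\ln\frac m\delta-\ln\frac m\delta-\frac12.
$$
The right side is positive because $|v|\ge4b$. Hence $w^*\in V$. ∎

**Corollary 16.** Assume Condition 13 with $a=0$, and let $\epsilon,\delta\in(0,1/2)$. Given the law of $u$ and the constants in that condition, a disagreement-based active learner can, with probability at least $1-\delta$, find $h$ with $\mathbb P(h(X)\ne f^*(X))\le\epsilon$ using at most
$$
C\,\frac{\beta}{\lambda\gamma^2}\,d^{3/2}\ln(9d)\,\ln^2\!\Big(\frac{\beta d}{\lambda\gamma\epsilon\delta}\Big)
$$
labels.

**Proof.** Let $V_0=W$. In round $j$, draw $2^j$ new points and request the labels of those in $\mathrm{DIS}(V_{j-1})$. Form $V_j$ by Theorem 15, with $V_{j-1}$ in place of $W$ and with confidence parameter $\delta_j=\delta/(2j(j+1))$.

The bound on $\Delta V_j$ falls below $\epsilon$ after $O(\ln(\beta d/(\lambda\gamma\epsilon\delta)))$ rounds, and then any member of $V_j$ will do. If the earlier rounds succeeded, the number of requests in round $j$ is binomial with mean at most $C\beta\lambda^{-1}\gamma^{-2}d^{3/2}\ln(9d)\ln(2^j/\delta)$. Apply a Chernoff bound with failure probability $\delta_j$ in each round, and sum. ∎

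### 6.2 Lower bound for all selective classifiers

Let $n=d-1\ge1$. In the *spherical model*, $u=(1,\xi)$ with $\xi$ uniform on the unit sphere of $\mathbb R^n$, the coordinate $t$ is independent and uniform on $[0,1]$, and $W=\{(1/2,v):|v|\le1/2\}$. Thus $\lambda=\beta=1$.

**Theorem 17.** Let $a\ge0$ and $\gamma\le1/2$, or let $a=0$ and $\gamma=1$. For every $m$ and every rule mapping $S_m$ to a selective classifier, there is a distribution in the spherical model satisfying Condition 13 with the following property. With probability at least $1/2$, the output is either not correct or has abstention probability at least
$$
c_a\min\Big\{1,\ \sqrt d\,\Big(\frac d{\gamma^2m}\Big)^{1/(2a+1)}\Big\},
$$
where $c_a>0$ depends only on $a$.

**Proof.** Draw the target parameter $v$ uniformly from the ball $B_r\subseteq\mathbb R^n$, where $r\le1/2$. Write $s=\langle v,\xi\rangle$ and $t'=t-1/2$. We first show that the mutual information satisfies
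$$
I(v;S_m)\le C_a\,m\,\gamma^2\,(r/\sqrt n)^{2a+1}. \tag{13}
$$

If $\gamma\le1/2$, let
$$
\mathbb E[Y\mid X]=\gamma\,\mathrm{sign}(t'-s)\,\big(2\max(|t'|,|s|)\big)^a.
$$
This satisfies Condition 13. It differs from the regression function for $v=0$ only where $|t'|\le|s|$, and there by at most $2\gamma(2|s|)^a$. Both functions take values in $[-1/2,1/2]$. So the relative entropy of one example, with respect to the case $v=0$, is at most $C\gamma^2\,\mathbb E(2|s|)^{2a+1}$. The moment bound $\mathbb E|\xi_1|^{q}\le C_qn^{-q/2}$ gives (13).

In the realizable case, one example carries information equal to the entropy of its label given $x$. By Chebyshev's inequality, the rarer label at $x$ has probability $\pi\le\min\{1,r^2/(nt'^2)\}$. Its entropy is at most $C\pi^{3/4}$. Integrating over $t'$ gives $Cr/\sqrt n$, and (13) follows again.

Take the largest $r\le1/2$ for which the right side of (13) is at most $n\ln2$. Then $r/8$ is at least the quantity in the theorem.

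Let $K$ be the convex set of parameters in $B_r$ whose classifiers agree with all predictions of the output. The output abstains throughout $\mathrm{DIS}(K)$, and $\Delta K$ is the mean width of $K$. By Urysohn's inequality, the mean width is at least $2(\mathrm{vol}\,K/\mathrm{vol}\,B_1)^{1/n}$.

Hence, if the output is correct and abstains with probability at most $r/8$, then $v\in K$ and $\mathrm{vol}\,K\le16^{-n}\,\mathrm{vol}\,B_r$. This event would have probability at most $16^{-n}$ if $v$ and $K$ were independent. By Fano's inequality, its actual probability is at most
$$
\frac{I(v;S_m)+\ln2}{n\ln16}\le\frac{n+1}{4n}\le\frac12.
$$
Some fixed value of $v$ therefore has the stated property. ∎

For bounded $\beta/\lambda$, Corollary 14 and Theorem 17 show that the minimax abstention rate in the realizable case is $\Theta(\min\{1,d^{3/2}/m\})$. Theorems 15 and 17 determine the rate under noise up to logarithmic factors. We do not know whether those factors are necessary.

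## Appendix A. Separation from the Earlier Analyses

In Condition 13, let $u$ be uniform on the $d$ coordinate vectors and let $t$ be independent and uniform. Take $W=[0,1]^d$ and $w^*=(1/2,\dots,1/2)$. This model consists of $d$ separate thresholds. Without noise, a classifier of small error $r$ can move any one threshold by $dr$, so $\theta=2d$. Yet $\hat n\le2d$, and so $\mathbb E\Delta_m\le2d/(m+1)$.

In the spherical model, every target has $\theta\le2/\mathbb E|\xi_1|=O(\sqrt d)$. Yet for each $m\ge d^{3/2}$, Theorem 17 gives a target with $\mathbb E\Delta_m\ge c\,d^{3/2}/m$. The disagreement coefficient thus ranks these two problems in the wrong order. The product $d\theta$ is of order $d^2$ in the easier one, so no better estimate of $\theta$ could yield our bounds.

The threshold model also shows why Theorem 15 needs a new construction. The standard noise-robust methods retain every classifier whose number of sample mistakes exceeds the minimum by at most a quantity of order $d$ or larger. Suppose $d$ extra mistakes are allowed, and each of the $d$ values of $u$ occurs in at least $2d$ examples. Then any one threshold of an empirical risk minimizer can be moved past $d$ examples, so the disagreement region contains at least $d^2$ sample points. Under Massart noise, the region in Theorem 15 has probability of order $d^{3/2}/m$, up to logarithms.
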